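# The generic order of convergence of the Control Reduced Interior Point Method for Poisson control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best r-order of convergence that the Control Reduced Interior Point Method can attain for generic data. The problem is distributed control of the Poisson equation with box constraints and a fixed Tikhonov parameter. The method takes exact, undamped Newton steps, while its starting point and its positive barrier parameters may be chosen freely, even with knowledge of the solution. Consider the desired states in $L_p$, $2\le p<\infty$, for which the constraints are binding. In dimensions $d=2,3$ we show that, outside a set of first Baire category, the best r-order is exactly one if $p\le d$ and exactly two if $p>d$. Thus the r-order two that Schiela and Weiser proved under a non-degeneracy condition is optimal in the second case, and no choice of barrier parameters recovers it for generic data in $L_2$. In one dimension, by contrast, specially chosen starting points give arbitrarily high order for generic data.

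**AMS MSC 2020:** 90C51, 49M15, 65J15, 54E52

**Keywords:** interior point methods in function space, optimal control, lower bounds, Baire category

## 1 Introduction

Newton-type methods for control constrained elliptic problems can be analysed directly in function space, and several of them converge superlinearly there. Results that give an order of convergence usually assume that the constraints are almost degenerate only on a small set. It is natural to ask whether such an assumption is needed, and whether the resulting order is the best possible.

We study these questions for the control reduced interior point method of Weiser, Gänzler, and Schiela [15], which builds on an idea of Hinze [4]. The control is eliminated from the optimality system of a barrier problem, and Newton's method is applied to what remains. Schiela and Weiser [11] proved linear convergence for every desired state in $L_2$. They also proved r-order two, provided that the set where the adjoint state is within $t$ of a switching value has measure $O(t)$.

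Related methods behave similarly. Semismooth Newton methods converge superlinearly without strict complementarity [3, 12], also after globalization [14], and orders above one are obtained under measure conditions in [5, 12]. A superlinearly convergent primal-dual interior point method is analysed in [13]. In finite dimensions, smoothing Newton methods converge quadratically without strict complementarity [1]. Since control reduction is a smoothing of a projection, one might expect that suitable barrier parameters make the assumption of [11] unnecessary.

The closest negative results concern other methods or other problems. Monteiro and Wright [8] showed that a class of primal-dual methods does not converge superlinearly on degenerate complementarity problems. Papadopoulos and Hintermüller [9] describe the loss of superlinear convergence of active set strategies for obstacle and Signorini problems. We know of no earlier lower bound for the control reduced method that holds for all choices of its parameters.

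Here we consider the Poisson equation and all convergent sequences of exact, undamped Newton steps, with arbitrary starting points and arbitrary positive barrier parameters tending to zero. For a Baire generic desired state in $L_p$, $2\le p<\infty$, with binding constraints, the supremum of their r-orders is as follows (Theorems 4.3 and 5.1).

| dimension | data | best r-order |
|---|---|---|
| $d=2,3$ | $2\le p\le d$ | $1$ |
| $d=2,3$ | $d<p<\infty$ | $2$ |
| $d=1$ | $2\le p<\infty$ | $\infty$ |

The first row contains the data space $L_2$ of [11].

The difficulty is that the error of a step has two sources of opposite sign: the linearization of the projection, and the barrier. A well chosen barrier parameter can balance them, and the last row shows that this really happens. We limit the cancellation in two ways. For $p\le d$, a generic adjoint state has nested terraces at a switching value, and on one of them one source always dominates. For $p>d$, a generic free boundary is rougher than the error of a Newton step, so this error cannot be very small along all of it.

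## 2 Setting and basic estimates

Let $\Omega\subset\mathbb R^d$, $1\le d\le3$, be a bounded convex domain, $L=-\Delta$, and $\alpha>0$. We consider

$$\min_{y\in H_0^1,\,u\in L_2}\ \frac12\|y-y_d\|_{L_2}^2+\frac\alpha2\|u\|_{L_2}^2\quad\text{subject to}\quad Ly=u,\quad |u|\le1. \tag{1}$$

Let $X=H^2\cap H_0^1$ with $\|\lambda\|_X=\|L\lambda\|_{L_2}$, so that $X\hookrightarrow C^{0,1/2}(\overline\Omega)$. For $2\le p<\infty$ let $X_p=\{\lambda\in X:L\lambda\in L_p\}$ with norm $\|L\lambda\|_{L_p}$. The optimal adjoint state $\lambda_*\in X$ is the unique solution of

$$y_d=L\lambda_*+L^{-1}u_0(\lambda_*),\qquad u_0(\lambda):=\operatorname{Proj}_{[-1,1]}(\lambda/\alpha). \tag{2}$$

This equation defines a homeomorphism between $\lambda_*\in X_p$ and $y_d\in L_p$. Indeed, monotonicity of $u_0$ makes $y_d\mapsto\lambda_*$ Lipschitz from $L_2$ to $X$, and (2) then gives continuity in both directions. We may therefore prescribe $\lambda_*$ instead of $y_d$.

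The constraints are *binding* if the unconstrained minimizer violates them. These data form the open set

$$\mathcal A_p:=\{y_d\in L_p:\|\lambda_*\|_{L_\infty}>\alpha\}.$$

A property is *generic* in $\mathcal A_p$ if it holds on a countable intersection of open dense subsets.

Constants $c,C>0$ may depend on the problem, but not on barrier parameters, iteration indices, or the scales introduced below. We write $a\asymp b$ for $ca\le b\le Ca$.

### 2.1 The eliminated control

For $\mu>0$ let $u=u(\lambda;\mu)\in\,]-1,1[$ solve

$$\alpha u-\lambda-\frac{\mu}{1+u}+\frac{\mu}{1-u}=0. \tag{3}$$

This function is smooth and odd in $\lambda$, with $0<u_\lambda<1/\alpha$. We measure the effect of the barrier by

$$w:=u_0(\lambda)-u(\lambda;\mu),\qquad w':=u_0'(\lambda)-u_\lambda(\lambda;\mu),$$

where $u_0'(\pm\alpha):=0$.

**Lemma 2.1.** *Let $\mu>0$ be sufficiently small, $\lambda\ge0$, $z=\lambda-\alpha$, and $h=|z|+\sqrt\mu$. Then*

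$$0\le w\le C\mu/h,\qquad |w'|\le C\mu/h^2,\qquad zw'\le0.$$

*If $\lambda\ge\alpha/2$, then also $w\ge c\mu/h$.*

*Proof.* We have $0\le u<1$. Put $a=\alpha(1-u)$, $b=\mu/(1-u)$, and $b_0=b-\mu/(1+u)=2ub/(1+u)$. Then

$$z=b_0-a,\qquad ab=\alpha\mu,\qquad 0\le b-b_0\le\mu,\qquad \alpha w=\min\{a,b_0\}.$$

From $(a+b)^2=(a-b)^2+4\alpha\mu$ we get $a+b\asymp h$, and hence $\min\{a,b\}\asymp\mu/h$. This gives the upper bound for $w$. If $\lambda\ge\alpha/2$, then $u\ge1/2-C\sqrt\mu\ge1/3$. Thus $b_0\ge b/2$, which gives the lower bound.

Differentiating (3) yields $1/u_\lambda=\alpha+D$ with $b^2/\mu\le D\le2b^2/\mu$. If $z\ge0$, then $b\asymp h$ and $0\le-w'=u_\lambda\le\mu/b^2$. If $z<0$, then $h\le C$, so $b\le\alpha w+\mu\le C\mu/h$ and $0\le w'\le D/\alpha^2\le C\mu/h^2$. □

### 2.2 The error of a Newton step

The method applies Newton steps to the system

$$y-y_d+L\lambda=0,\qquad Ly-u(\lambda;\mu)=0.$$

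The result $(y^+,\lambda^+)$ of a step depends only on $\lambda$ and $\mu$, and $y^+=y_d-L\lambda^+$. In particular, $\|y^+-y_*\|_{L_2}=\|\lambda^+-\lambda_*\|_X$.

**Definition 2.2.** A *run* consists of $\lambda_0\in X$, parameters $\mu_k>0$, and the iterates $\lambda_{k+1}$ obtained from $\lambda_k$ by a Newton step with parameter $\mu_k$, such that $\mu_k\to0$ and $E_k:=\|\lambda_k-\lambda_*\|_X\to0$. Its *r-order* is

$$\liminf_{k\to\infty}|\ln E_k|^{1/k}\in[1,\infty].$$

We write $\operatorname{ord}(y_d)$ for the supremum of the r-orders of all runs.

Runs exist for every $y_d\in L_2$ by the linear convergence result [11, Theorem 4.4]. The parameters need not decrease, and the iterates need not stay near the central path. Since $\lambda_0$ is arbitrary, our bounds also apply to globalized variants that eventually take full steps.

Write $e=\lambda-\lambda_*$ and $e^+=\lambda^+-\lambda_*$, and evaluate $u,u_\lambda,w,w'$ at $(\lambda;\mu)$. Subtracting the optimality system from the Newton system gives

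$$\langle Le^+,L\varphi\rangle+\langle u_\lambda e^+,\varphi\rangle=-\langle R,\varphi\rangle\quad\forall\varphi\in X,\qquad R:=u-u_\lambda e-u_0(\lambda_*). \tag{4}$$

In the sense of distributions,

$$\Delta^2e^+=-R-u_\lambda e^+=u_0(\lambda_*)-u-u_\lambda(e^+-e). \tag{5}$$

The right hand side is bounded, so $e^+\in W^{4,q}_{\rm loc}$ for all $q<\infty$. Testing (4) with $e^+$ shows

$$\|e^+\|_X+\|\Delta^2e^+\|_{L_1}\le C\|R\|_{L_1}. \tag{6}$$

If $|e|<\alpha$, the residual splits as

$$R=P-w+w'e,\qquad P=\begin{cases}\alpha^{-1}\operatorname{sgn}(\lambda_*)\,\big||\lambda_*|-\alpha\big|&\text{if exactly one of }|\lambda|,|\lambda_*|\text{ is below }\alpha,\\ 0&\text{otherwise.}\end{cases} \tag{7}$$

Here $P=u_0(\lambda)-u_0'(\lambda)e-u_0(\lambda_*)$ is the linearization error of the projection. The terms $P$ and $-w$ have opposite signs.

We will also use the standard interior estimate

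$$\|\nabla v\|_{L_\infty(B(x,s/2))}\le C\big(s^{-1}\|v\|_{L_\infty(B(x,s))}+s^3\|\Delta^2v\|_{L_\infty(B(x,s))}\big). \tag{8}$$

## 3 Lower bounds for the error

We give two conditions on $\lambda_*$, each of which limits the speed of every run. Section 4 shows when they are generic.

### 3.1 Estimates for a terraced adjoint state

Fix a smooth function $\varphi\ge0$ of integral one, supported in $B(0,1/2)$ and positive on $\overline{B(0,1/4)}$. For a ball $Q$ with center $x_0$ and radius $\rho$ put $\varphi_Q(x)=\rho^{-d}\varphi((x-x_0)/\rho)$.

The next lemma turns a residual of nonzero mean into a ball on which the error has uniform size. It uses the familiar doubling argument, see for example [10].

**Lemma 3.1.** *Let $Q$ be a ball of radius $\rho\le1$ on which $\Delta^2v+Vv=-R$, $0\le V\le1/\alpha$, and $|v|\le1$. Suppose that*

$$\Big|\int R\varphi_Q\Big|\ge f,\qquad |R|\le\kappa f\ \text{ on }Q,$$

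*for some $0<f\le1$, and put $J=\ln(2/(\rho^4f))$. Then there are $T\ge c\rho^4f$ and a ball in $Q$ of radius $c\rho/J$ on which $T/2\le|v|\le2T$. The constant $c$ depends only on $\kappa$, $\alpha$, and $d$.*

*Proof.* Testing with $\varphi_Q$ gives a point $x$ within $\rho/2$ of the center with $|v(x)|\ge c\rho^4f$. Let $s=\rho/(C_1J)$. As long as $B(x,s)$ contains a point where $|v|$ exceeds $2|v(x)|$, replace $x$ by that point. Since $|v|\le1$, there are at most $CJ$ replacements, so all these balls lie in $Q$ if $C_1$ is large.

At the final point put $T=|v(x)|$. On $B(x,s)$ we have $|v|\le2T$ and $|\Delta^2v|\le CT\rho^{-4}$. By (8), $|\nabla v|\le CT/s$ on $B(x,s/2)$. Hence $|v|\ge T/2$ on $B(x,cs)$. □

Fix a smooth 1-periodic function $\psi$ with $|\psi|\le1$ that takes each of the values $-1,0,1$ on an interval of length $1/4$. For an integer $K\ge2$ put

$$N=K^3,\qquad \varepsilon_j=N^{-7j^2},\qquad \rho_j=N^{-2j},\qquad r_j=N^{-2j-1},\qquad \psi_j(x)=\psi(x_1/r_j).$$

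**Definition 3.2.** The function $\lambda_*$ has a *terrace of depth $K$* if there is a closed ball $Q_0\subset\Omega$ of radius $1/N$ on which

$$\Big|\lambda_*-\alpha-\sum_{j=1}^K\varepsilon_j\psi_j\Big|<\varepsilon_{K+1}.$$

**Theorem 3.3.** *Suppose that $\lambda_*$ or $-\lambda_*$ has terraces of arbitrarily large depth. Then every run satisfies*

$$E_k\ge\exp(-k^2\ln^2k)\quad\text{for infinitely many }k. \tag{9}$$

*Proof.* By symmetry we may assume that $\lambda_*$ has the terraces. Fix a run and put $e_k=\lambda_k-\lambda_*$. Choose $n$ such that, for $k\ge n$, Lemma 2.1 applies to $\mu_k$ and $\|e_k\|_{L_\infty}\le\min\{1,\alpha/4\}$. Then take a terrace whose depth $K$ is large, depending on $\mu_n$.

On $Q_0$ write $\xi=\lambda_*-\alpha$ and $z=\xi+e$. For every step with $k\ge n$, (7) and Lemma 2.1 give

$$R=P-W-w'\xi,\qquad W:=w+|w'z|\asymp\frac{\mu}{|z|+\sqrt\mu},\qquad |P|+|w'\xi|\le C|\xi|. \tag{10}$$

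Call a ball in $Q_0$ *$j$-flat* if $\psi_1,\dots,\psi_{j-1}$ vanish on it. On such a ball $|\xi-\varepsilon_j\psi_j|\le2\varepsilon_{j+1}$ and $|\xi|\le2\varepsilon_j$. Every $j$-flat ball of radius at least $r_j$ contains a $(j+1)$-flat ball of radius $r_j/8$.

We show by induction that for $1\le j\le K$ there are a $j$-flat ball $Q_j$ of radius $\rho_j$ and a number $T_j$ with

$$T_j\ge8\varepsilon_j,\qquad T_j/2\le|e_{n+j}|\le2T_j\ \text{ on }Q_j. \tag{11}$$

In step $n$, (10) gives $c\mu_n\le-R\le C$ on $Q_0$, because $|\xi|\le2N^{-7}$. Lemma 3.1 yields $T_1\ge c'N^{-4}$ and a ball of radius $c'/(N\ln N)$, where $c'$ depends on $\mu_n$ but not on $K$. This proves (11) for $j=1$.

Now assume (11) for some $j<K$ and consider step $n+j$. On $Q_j$ the function $z$ has constant sign and $T_j/4\le|z|\le3T_j$. With $b=\mu/(T_j+\sqrt\mu)$ we therefore have

$$W\asymp b,\qquad |w'\xi|\le Cb\qquad\text{on }Q_j.$$

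We distinguish two cases, using a small constant $c_1$ that is fixed in the second one.

*Case 1: $b\ge c_1\varepsilon_j$.* Take a $(j+1)$-flat ball $Q\subset Q_j$ of radius $r_j/8$. There $|\xi|\le2\varepsilon_{j+1}$, so (10) gives $-R\asymp b$ for large $K$. Lemma 3.1 applies on $Q$ with $f=cb$.

*Case 2: $b<c_1\varepsilon_j$.* Since $z$ has constant sign, $P=\max\{\pm\xi,0\}/\alpha$ with the same sign throughout $Q_j$. Thus $P\ge0$, and $P\ge\varepsilon_j/(2\alpha)$ on the slabs where $\pm\psi_j=1$. These slabs carry a fixed fraction of the mass of $\varphi_{Q_j}$. Hence

$$\int R\varphi_{Q_j}\ge(c-Cc_1)\varepsilon_j,\qquad |R|\le C\varepsilon_j\ \text{ on }Q_j.$$

For small $c_1$, Lemma 3.1 applies on $Q_j$ with $f=c\varepsilon_j/2$.

In both cases $\kappa$ is independent of $j$ and $K$, and $J\le CK^2\ln K=o(N)$. In Case 1 the resulting ball is $(j+1)$-flat and has radius at least $cr_j/J\ge\rho_{j+1}$. In Case 2 it has radius $c\rho_j/J\ge r_j$, so it contains a $(j+1)$-flat ball of radius $\rho_{j+1}$. In both cases

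$$T_{j+1}\ge cr_j^4\varepsilon_j=cN^{6j+3}\varepsilon_{j+1}\ge8\varepsilon_{j+1}.$$

This completes the induction. We obtain $E_{n+K}\ge c\varepsilon_K=cK^{-21K^2}$ for arbitrarily large $K$, which implies (9). □

**Remark 3.4.** Positivity of $\mu$ is needed only to start the induction, since a step with $\mu=0$ falls under Case 2. Suppose that terraces of increasing depth accumulate at $x$. Then (9) also holds for the semismooth Newton method, from every $\lambda_0$ close to $\lambda_*$ with $\lambda_0(x)\ne\lambda_*(x)$. In this case continuity of $e_0$ provides the first ball.

### 3.2 Estimates for a regular free boundary

Let $p>d$, so that $X_p\hookrightarrow C^{1,\beta}_{\rm loc}$ with $\beta=1-d/p$. We call $\lambda_*\in X_p$ *regular* if

$$\Sigma:=\{x\in\Omega:|\lambda_*(x)|=\alpha\}$$

is nonempty and $\nabla\lambda_*\neq0$ on $\Sigma$. Then $\Sigma$ is a compact $C^{1,\beta}$ hypersurface, and the non-degeneracy condition of [11] holds. For $d=1$, $\Sigma$ is finite and carries the counting measure.

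Fix a regular $\lambda_*$ and an open set $U$ with $\{|\lambda_*|\ge\alpha\}\subset U\Subset\Omega$. For a step with parameter $\mu$ and error $e\in X\cap C^1(U)$ define

$$\delta=\|e\|_{L_\infty}+\|\nabla e\|_{L_\infty(U)},\quad T=\max_\Sigma|e|,\quad \ell=\|e\|_{L_2(\Sigma)},\quad \tau=\mu|\ln\mu|,\quad M=\ell^2+\tau.$$

We write $\delta^+,T^+,\ell^+$ for the same quantities formed with $e^+$, and $E^+=\|e^+\|_X$. If $|e|\le1$ and $E^+$ is small, then (5) and (8) with $s=(E^+)^{1/4}$ give

$$\delta^+\le C(E^+)^{3/4}. \tag{12}$$

In particular, $\delta\to0$ along every run.

**Lemma 3.5.** *If $\delta$ and $\mu$ are sufficiently small, then $P$ vanishes at distance greater than $CT$ from $\Sigma$, and*

$$\|P\|_{L_1}\asymp\ell^2,\qquad \|w\|_{L_1}\le C\tau,\qquad \|w'e\|_{L_1}\le C(\sqrt\mu\,\ell+\delta\tau).$$

*Consequently,*

$$E^++\|\Delta^2e^+\|_{L_1}\le CM. \tag{13}$$

*Proof.* Put $\xi=|\lambda_*|-\alpha$ and $z=|\lambda|-\alpha$. Cover $\Sigma$ by finitely many small open boxes in $U$. Choose them so that each consists of parallel segments on which $\xi$ increases, at a rate $\asymp1$, from below $-c$ to above $c$. For small $\delta$ the same is true of $z$. Outside the boxes $|\xi|,|z|\ge c$, so there $P=0$ and $|w|+|w'|\le C\mu$.

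On a segment with arc length parameter $s$, let $s_*$ and $s_1$ be the zeros of $\xi$ and $z$. Then

$$|\xi|\asymp|s-s_*|,\qquad |z|\asymp|s-s_1|,\qquad |s_1-s_*|\asymp|z(s_*)|=|e(s_*)|. \tag{14}$$

The function $|P|$ equals $|\xi|/\alpha$ between $s_*$ and $s_1$ and vanishes elsewhere. Hence $\int|P|\,ds\asymp e(s_*)^2$. Lemma 2.1 gives

$$\int|w|\,ds\asymp\tau,\qquad \int|w'z|\,ds\le C\tau,\qquad \int|w'|\,ds\le C\sqrt\mu. \tag{15}$$

Moreover, $|e|\le|e(s_*)|+\delta|s-s_*|\le C(|e(s_*)|+\delta|z|)$. Integration over all segments proves the three estimates, and (13) follows from (6). □

For completeness we recover, for regular data, the order obtained in [11].

**Corollary 3.6.** *If $\lambda_*$ is regular, then $\operatorname{ord}(y_d)\ge2$.*

*Proof.* Take $\mu_{k+1}=\mu_k^2$ with small $\mu_0$. While $\delta$ is small, (13) gives $E_{k+1}\le C_0(E_k^2+\mu_k|\ln\mu_k|)$. If $e_0$ is sufficiently small in $X$ and in $C^1(U)$, induction using (12) yields $E_k\le\mu_k^{1/4}/(2C_0)$. □

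The next error is driven by the values of $e^+$ on $\Sigma$, so we need a lower bound there. If the barrier cancels the linearization error, we first obtain such a bound only for derivatives.

**Lemma 3.7.** *There is a constant $\Lambda\ge1$ such that the following holds for sufficiently small $\delta$ and $\mu$.*

*(i) If $\ell^2\ge\Lambda\tau$, then $T^+\ge cM$.*

*(ii) If $\ell^2<\Lambda\tau$, then $\displaystyle\int_\Sigma\big(|\nabla e^+|+|D^2e^+|\big)\ge c\mu$.*

*Proof.* (i) By Lemma 3.5, $\|R-P\|_{L_1}\le C\Lambda^{-1/2}\ell^2$. Test (4) with $\lambda_*$ and use $P\lambda_*\ge\alpha|P|/2$. For large $\Lambda$ this gives

$$c\ell^2\le\langle R,\lambda_*\rangle\le CE^+.$$

On the support of $P$ we have $|e^+|\le T^++CT^{1/2}E^+$ by Hölder continuity. Testing (4) with $e^+$ therefore yields

$$(E^+)^2\le C\ell^2\big(T^++(T^{1/2}+\Lambda^{-1/2})E^+\big).$$

Insert $\ell^2\le CE^+$. For large $\Lambda$ and small $T\le\delta$ we conclude that $T^+\ge cE^+\ge cM$.

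(ii) Now $M\le C\tau$. Since $e$ is Lipschitz near $\Sigma$ with constant at most one, $\ell^2\ge cT^{d+1}\ge cT^4$. Hence $T\le CM^{1/4}$.

By symmetry we may assume that $A=\{\lambda_*>\alpha\}$ is nonempty. Let $\theta>0$ solve $-\Delta\theta=1$ in $A$ with $\theta=0$ on $\partial A$. As $\partial A\subset\Sigma$ is of class $C^{1,\beta}$, we have $\theta\in C^1(\overline A)$ [2, Theorem 8.34]. Green's formula gives

$$\int_A\theta\,\Delta^2e^+=-\int_{\partial A}\big(\partial_ne^++\partial_n\theta\,\Delta e^+\big). \tag{16}$$

It suffices to bound the left hand side below by $c\mu$.

Put $t=\operatorname{dist}(\cdot,\Sigma)$. On $A$ we have $\lambda_*-\alpha\asymp t$, $\theta\le Ct$, and $|e|\le T+\delta t$. By (13), the part of $A$ where $t<M^{1/8}$ contributes at most $CM^{9/8}=o(\mu)$ in modulus.

On the rest of $A$ we have $|e|+|e^+|+\sqrt\mu=o(t)$, uniformly as $\delta,\mu\to0$. Thus $\lambda-\alpha\asymp t$ there, and (5) and Lemma 2.1 give

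$$\Delta^2e^+=w+w'(e^+-e)\ge c\,\frac\mu t-o(t)\,\frac{\mu}{t^2}\ge c\mu.$$

This part contains a fixed ball on which $\theta\ge c$, and the assertion follows. □

### 3.3 Estimates for a rough free boundary

Let $d\in\{2,3\}$, $d<p<\infty$, and $\gamma=1/(3p)$.

**Definition 3.8.** A regular $\lambda_*$ is *rough at scale $r$* if

$$\int_{\Sigma\cap B(x,r)}|q|\ge r^{d+1-\gamma}|\nabla q|$$

for all $x\in\Sigma$ and all affine functions $q$.

This is a lower bound on flatness numbers of the kind introduced by Jones [6]. A $C^2$ surface violates it at all small scales. The idea that values on a nonflat set control derivatives is classical in trace theory [7]. We need the following version.

**Lemma 3.9.** *Let $r$ be sufficiently small and let $\lambda_*$ be rough at the scales $r$ and $r^{6p}$. If $\Delta^2v$ is bounded and $\|v\|_{L_\infty}+\|\Delta^2v\|_{L_1}\le H$, then*

$$\int_\Sigma\big(|\nabla v|+|D^2v|\big)\le Cr^{-13p}\max_\Sigma|v|+Cr^\gamma|\ln r|\,H.$$

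*Proof.* Let $s$ be one of the two scales and let $\Sigma_s$ be the $s$-neighbourhood of $\Sigma$. We first show

$$\int_{\Sigma_s}\big(|D^2v|+|D^3v|\big)\le Cs|\ln s|\,H. \tag{17}$$

The fundamental solution $\Gamma$ of $\Delta^2$ is a multiple of $|x|^2\ln|x|$ for $d=2$ and of $|x|$ for $d=3$. On bounded sets $|D^2\Gamma|+|D^3\Gamma|\le C|x|^{1-d}$. The function $v-\Gamma*(\chi_\Omega\Delta^2v)$ is biharmonic and bounded by $CH$, so its derivatives of order at most three are bounded by $CH$ near $\Sigma$. Finally, $|\Sigma_s\cap B(y,t)|\le C\min\{t^d,st^{d-1}\}$. Summing over dyadic shells gives $\int_{\Sigma_s}|x-y|^{1-d}\,dx\le Cs|\ln s|$ uniformly in $y$. This proves (17).

Next let $f\in C^2(\Omega)$ and $B=B(x,s)$ with $x\in\Sigma$. The trace and Poincaré inequalities in $L_1$ provide an affine $q$ with

$$\int_{\Sigma\cap B}\big(|f-q|+s|\nabla f-\nabla q|\big)\le Cs\int_B|D^2f|.$$

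Roughness gives $\int_{\Sigma\cap B}|\nabla q|\le Cs^{\gamma-2}\int_{\Sigma\cap B}|q|$. Summing over a cover of $\Sigma$ with bounded overlap, we obtain

$$\int_\Sigma|\nabla f|\le Cs^{\gamma-2}\int_\Sigma|f|+Cs^{\gamma-1}\int_{\Sigma_s}|D^2f|. \tag{18}$$

Apply (18) and (17) with $f=v$ and $s=r^{6p}$, for which $s^\gamma=r^2$. This yields

$$\int_\Sigma|\nabla v|\le Cr^{-12p}\max_\Sigma|v|+Cr^2|\ln r|\,H.$$

A second application, with $f=\partial_iv$ and $s=r$, completes the proof. □

**Theorem 3.10.** *Let $d\in\{2,3\}$ and $d<p<\infty$. Suppose that $\lambda_*\in X_p$ is regular, and rough at both scales $r$ and $r^{6p}$ for a sequence $r\to0$. Then every run satisfies*

$$E_k\ge\exp(-k^22^k)\quad\text{for infinitely many }k. \tag{19}$$

*Proof.* Fix a run. Choose $n$ such that Lemmas 3.5 and 3.7 apply and $M_k\le1$ for all $k\ge n$. Note that $M_n>0$, because $\mu_n>0$. Then take $r$ sufficiently small from the given sequence. With $\kappa=43p$ we claim that, for $k\ge n$,

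$$|\ln M_k|\le r^{-\gamma/2}\quad\Longrightarrow\quad \ell_{k+1}\ge r^\kappa M_k. \tag{20}$$

We drop the index and first show $T^+\ge r^{14p}M$. In case (i) of Lemma 3.7 this is immediate. In case (ii) we have $M\le C\tau\le\sqrt\mu$, after enlarging $n$ if necessary, and hence $|\ln\mu|\le2r^{-\gamma/2}$. Lemma 3.9 and (13) give

$$\mu\le Cr^{-13p}T^++Cr^\gamma|\ln r|\,\mu|\ln\mu|\le Cr^{-13p}T^++\mu/2.$$

Thus $T^+\ge cr^{13p}\mu\ge cr^{13p+\gamma/2}M\ge r^{14p}M$.

By (13), the $C^{0,1/2}$ norm of $e^+$ is at most $CM$. Therefore $|e^+|\ge r^{14p}M/2$ on a ball of radius $cr^{28p}$ centered on $\Sigma$. This ball meets $\Sigma$ in measure at least $cr^{56p}$. Hence $\ell^+\ge cr^{42p}M$, which proves (20).

Whenever (20) applies, $r^{2\kappa}M_{k+1}\ge(r^{2\kappa}M_k)^2$. We may assume $M_n\ge r^\kappa$. Put $K=\lfloor(\gamma/3)\log_2(1/r)\rfloor$, so that $3\kappa2^K|\ln r|\le r^{-\gamma/2}$ for small $r$. By induction,

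$$r^{2\kappa}M_{n+j}\ge r^{3\kappa2^j}\qquad\text{for }0\le j\le K,$$

and (20) applies at each of these indices. Consequently,

$$E_{n+K+1}\ge c\,\ell_{n+K+1}\ge c\,r^{4\kappa2^K}\ge\exp(-CK2^K).$$

Since $K\to\infty$ as $r\to0$, (19) follows. □

## 4 The order of convergence for generic data

Let $\mathcal O_p=\{\lambda\in X_p:\|\lambda\|_{L_\infty}>\alpha\}$ be the set of adjoint states belonging to $\mathcal A_p$. The functions in $L^{-1}C_c^\infty(\Omega)$ are smooth in $\Omega$ and dense in $X_p$.

Terraces can be inserted at small cost because points have zero $W^{1,p}$ capacity for $p\le d$. We use the standard logarithmic cutoff.

**Lemma 4.1.** *Let $2\le p\le d$. For every $K_0$, the set of $\lambda_*\in\mathcal O_p$ such that $\lambda_*$ or $-\lambda_*$ has a terrace of depth at least $K_0$ is open and dense in $\mathcal O_p$.*

*Proof.* Openness follows from $X_p\hookrightarrow C(\overline\Omega)$. For density let $\lambda\in\mathcal O_p$ be smooth in $\Omega$. After a change of sign there is $x_0\in\Omega$ with $\lambda(x_0)=\alpha$. Let $\zeta$ be smooth, with $\zeta=0$ on $]-\infty,1]$ and $\zeta=1$ on $[2,\infty[$. For small $t>0$ put

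$$g_t(x)=\zeta\big(\ln|x-x_0|/\ln t\big)\,(\lambda(x)-\alpha).$$

This function is supported in $\overline{B(x_0,t)}$ and equals $\lambda-\alpha$ on $B(x_0,t^2)$. Since $|\lambda-\alpha|\le C|x-x_0|$, on the remaining annulus we have

$$|\Delta g_t|\le C+\frac{C}{|x-x_0|\,|\ln t|}.$$

Hence $\|\Delta g_t\|_{L_d}^d\le C(t^d+|\ln t|^{1-d})\to0$. So $\lambda-g_t$ is close to $\lambda$ in $X_p$ and equals $\alpha$ on a ball.

Keep $t$ fixed, and let $\chi$ be a smooth cutoff supported in this ball and equal to one on a smaller ball. For large $K$, adding $\chi\sum_{j=1}^K\varepsilon_j\psi_j$ creates a terrace of depth $K$. The $C^2$ norm of this perturbation is at most $C\sum_{j\ge1}N^{4j+2-7j^2}=O(1/N)$. □

For $p>d$ the regular functions are open in $\mathcal O_p$, by the embeddings into $C(\overline\Omega)$ and $C^1_{\rm loc}$. Those that are also smooth in $\Omega$ are dense: by Sard's theorem it suffices to multiply a smooth function by a suitable factor close to one.

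**Lemma 4.2.** *Let $d\in\{2,3\}$ and $d<p<\infty$. For every $\bar r>0$, the set of regular $\lambda_*$ that are rough at both scales $r$ and $r^{6p}$ for some $r<\bar r$ contains an open dense subset of $\mathcal O_p$.*

*Proof.* Let $\Psi(x)=\sum_{i=1}^d2^i\cos x_i$. This function is not constant on any hyperplane. Indeed, if $i$ is the largest index for which $x_i$ varies on the hyperplane, then the $i$-th term oscillates by more than all earlier terms together. Being bounded and analytic, $\Psi$ is therefore not affine on any $(d-1)$-dimensional disc. The discs $D$ of radius $1/2$ form a compact family modulo the periods of $\Psi$. Thus, uniformly in $D$,

$$\int_D|q_0-t\Psi|\ge c\,(|t|+|\nabla q_0|) \tag{21}$$

for all $t\in\mathbb R$ and all affine functions $q_0$ on $D$.

Let $\lambda^0$ be regular and smooth in $\Omega$. Take $\zeta\in C_c^\infty(\mathbb R)$ equal to one on a sufficiently large interval around zero. For small $r$ put $s_1=r$, $s_2=r^{6p}$, $\eta_i=s_i^{2-1/(2p)}$, and

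$$\lambda^i=\lambda^{i-1}+\eta_i\,\zeta\Big(\frac{|\lambda^{i-1}|-\alpha}{s_i}\Big)\,\Psi(x/s_i),\qquad i=1,2.$$

The derivatives of order $m\le2$ of the $i$-th increment are $O(\eta_is_i^{-m})$, and its support has measure $O(s_i)$. Its norm in $X_p$ is therefore $O(s_i^{1/(2p)})$. Hence $\lambda^2\to\lambda^0$ as $r\to0$, and $\lambda^2$ is regular for small $r$. It remains to show that every regular $\lambda_*$ with $\|\lambda_*-\lambda^2\|_{L_\infty}<s_2^2$ is rough at both scales.

Let $x\in\Sigma$, say with $\lambda_*(x)=\alpha$, and let $B=B(x,s_i)$. The cutoff in the $i$-th increment equals one on $B$. Moreover, $s_i^2|D^2\lambda^{i-1}|=o(\eta_i)$ and $\lambda_*-\lambda^i=o(\eta_i)$ there. Uniformly in $x$ and $\lambda_*$ we thus have

$$\lambda_*-\alpha=a+\eta_i\Psi(\cdot/s_i)+o(\eta_i)\quad\text{on }B,$$

with an affine function $a$ satisfying $|\nabla a|\asymp1$. So $\Sigma\cap B$ lies within $O(\eta_i)=o(s_i)$ of the hyperplane $\{a=0\}$. By the intermediate value theorem, its projection onto this hyperplane covers a disc of radius $s_i/2$.

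Write a given affine function as $q=ta+q_0$ with $\nabla q_0\perp\nabla a$. At a point of $\Sigma\cap B$ with projection $x'$,

$$q=q_0(x')-t\eta_i\big(\Psi(x'/s_i)+o(1)\big).$$

Projection does not increase surface measure, so (21) gives after scaling

$$\int_{\Sigma\cap B}|q|\ge cs_i^{d-1}\big(\eta_i|t|+s_i|\nabla q_0|\big)\ge cs_i^{d+1-1/(2p)}|\nabla q|.$$

Since $1/(2p)>\gamma$, this implies roughness for small $r$. □

**Theorem 4.3.** *Consider problem (1) with $d\in\{2,3\}$, fixed $\alpha>0$, and $2\le p<\infty$. For generic $y_d\in\mathcal A_p$ the following holds.*

*(i) If $p\le d$, then every run satisfies $E_k\ge\exp(-k^2\ln^2k)$ for infinitely many $k$, and $\operatorname{ord}(y_d)=1$.*

*(ii) If $p>d$, then every run satisfies $E_k\ge\exp(-k^22^k)$ for infinitely many $k$, and $\operatorname{ord}(y_d)=2$.*

*The exceptional set does not depend on the starting point or on the barrier parameters.*

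*Proof.* By (2) it suffices to argue in $\mathcal O_p$. For (i), intersect the sets of Lemma 4.1 over $K_0\in\mathbb N$ and apply Theorem 3.3. For (ii), intersect the open dense sets of Lemma 4.2 over $\bar r=1/j$, $j\in\mathbb N$, and apply Theorem 3.10 and Corollary 3.6. □

**Remark 4.4.** The theorem limits the order of convergence and does not exclude superlinear convergence of order one. We do not claim that the factors $k^2\ln^2k$ and $k^2$ are sharp. Genericity is topological here, so the theorem makes no statement about randomly drawn data or about the particular data in the experiments of [11].

## 5 The one-dimensional case

For $d=1$ the free boundary is a finite set, and the barrier can cancel the linearization error on all of it in every step. We construct such runs by a fixed point argument for pseudo-orbits, as in proofs of shadowing lemmas.

**Theorem 5.1.** *Let $d=1$ and let $\lambda_*$ be regular. For every positive sequence with $\mu_0$ sufficiently small and $\mu_{k+1}\le\mu_k^3$ there is a starting point such that*

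$$E_{k+1}\le C\mu_k|\ln\mu_k|\qquad\text{for all }k.$$

*In particular, $\operatorname{ord}(y_d)=\infty$ on an open dense subset of $\mathcal A_p$, $2\le p<\infty$.*

*Proof.* Let $\Sigma=\{x_1,\dots,x_m\}$, $a_i=|\lambda_*'(x_i)|$, and $\sigma_i=\operatorname{sgn}\lambda_*(x_i)$. Take the boxes in the proof of Lemma 3.5 to be disjoint intervals $I_i\ni x_i$. Note that $X\hookrightarrow C^1$.

Consider a step for which $f=e|_\Sigma\in\mathbb R^m$ satisfies $|f|=O(\sqrt\tau)$. As $\delta,\mu\to0$, the two zeros in (14) have distance $(1+o(1))|f_i|/a_i$, and $\|w'e\|_{L_1}=o(\tau)$. Hence

$$\int_{I_i}R=\frac{\sigma_i}{2\alpha a_i}\,(f_i^2-g_i)+o(\tau),\qquad g_i:=2\alpha a_i\int_{I_i}|w|.$$

By (15), $c_1\tau\le g_i\le c_2\tau$, with constants that do not depend on the bound for $f$. Outside the intervals $|R|\le C\mu$. On $I_i$ we have $|x-x_i|\le C(|z|+T)$, so Lemmas 2.1 and 3.5 give $\int_{I_i}|x-x_i|\,|R|=o(\tau)$.

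Let $G_j\in X$ represent evaluation at $x_j$ in the scalar product on the left of (4). This scalar product is uniformly equivalent to that of $X$. So the $G_j$ are uniformly Lipschitz, and their Gram matrix $(G_j(x_i))$ is uniformly positive definite. From $e^+(x_j)=-\langle R,G_j\rangle$ we obtain

$$e^+|_\Sigma=-S\,(f^2-g)+o(\tau),\qquad S_{ji}=\frac{\sigma_iG_j(x_i)}{2\alpha a_i}, \tag{22}$$

where squares are taken componentwise. The matrix $S$ depends continuously on $e$ and has a uniformly bounded inverse.

Let $\tau_k=\mu_k|\ln\mu_k|$ and

$$\mathcal K=\prod_{k\ge0}\Big[\sqrt{c_1\tau_k/2},\ \sqrt{2c_2\tau_k}\Big]^m.$$

This set is convex, and compact in the product topology. Fix a linear map $\Pi:\mathbb R^m\to X$ with $(\Pi f)|_\Sigma=f$. For $(f_k)\in\mathcal K$ define

$$e_0=\Pi f_0,\qquad e_{k+1}=e_k^++\Pi\big(f_{k+1}-e_k^+|_\Sigma\big),$$

where $e_k^+$ results from $e_k$ by a step with parameter $\mu_k$. Then $e_k|_\Sigma=f_k$. Since $|f_{k+1}|\le C\sqrt{\tau_{k+1}}=o(\tau_k)$, induction with (13) gives $\|e_{k+1}\|_X\le C\tau_k$. Thus (22) holds in every step, uniformly as $\mu_0\to0$.

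Define a vector $\tilde f_k$ with positive entries by

$$\tilde f_k^{\,2}=f_k^2+S_k^{-1}\big(e_k^+|_\Sigma-f_{k+1}\big).$$

By (22) the right hand side equals $g+o(\tau_k)$. For small $\mu_0$, the map $(f_k)\mapsto(\tilde f_k)$ is therefore well defined and sends $\mathcal K$ into itself. It is continuous, because $\tilde f_k$ depends continuously on $f_0,\dots,f_{k+1}$. By the Schauder–Tychonoff theorem it has a fixed point.

At the fixed point $e_k^+|_\Sigma=f_{k+1}$, so $e_{k+1}=e_k^+$ for all $k$. This is the required run. The last assertion follows because the $\mu_k$ may decrease arbitrarily fast and the regular functions are open and dense. □

The starting point in Theorem 5.1 is built from the solution, so the theorem does not give a practical algorithm. It shows that non-degeneracy alone does not imply the bound in Theorem 4.3(ii).

## Conclusion

For Poisson control with binding box constraints in two and three dimensions, the integrability of a generic desired state in $L_p$, $2\le p<\infty$, decides the best r-order of the undamped control reduced method. For $p>d$ the order two of [11] cannot be raised by any choice of starting point and barrier parameters. For $p\le d$, and in particular in $L_2$, no order above one can be reached. Our proofs do not cover methods that use damping, predictors, or extrapolation in infinitely many steps. They also leave open the best order for generic bounded or smooth data.
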